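# Spectral localization on the ridge function manifold: sampling and approximation of individual functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal R_n$ be the set of sums of $n$ ridge functions in a fixed dimension $d\ge2$, with no restriction on the directions or on the size of the summands. We prove that, after a smooth cutoff, the spectrum of such a sum is concentrated on about $n$ tubes in each dyadic shell. This has two consequences. First, we find, up to a power of $\log s$, the least number of weighted nodes that discretize the $L_q$ norm on the cube for all polynomials of degree $s$ in $\mathcal R_n$. It is $\min\{s^d,ns\}$ for $1\le q\le2$ and $\min\{s^d,n^{q-1}s,(ns)^{q/2}\}$ for $2\le q<\infty$. Second, for every function of positive Sobolev smoothness on an open set, we express the exponent of its $L_2$ approximation by $\mathcal R_n$ on compact subsets through the smoothness of its localized Radon projections.

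**Keywords** Ridge function manifold · Sampling discretization · Inverse theorem · ε-entropy

**Mathematics Subject Classifications** 41A30 · 41A17 · 41A27 · 41A46

## 1 Introduction and main results

Fix $d\ge2$ and put $\Omega=[-1,1]^d$. To a finite set $A$ of unit vectors in $\mathbb R^d$ we attach the linear space
$$\mathcal R(A)=\Big\{\sum_{a\in A}g_a(a\cdot x):\ g_a\in C(\mathbb R)\Big\}.$$
The ridge function manifold $\mathcal R_n$ is the union of these spaces over all $A$ with $|A|\le n$. We write $\mathcal R_{n,s}=\mathcal R_n\cap\mathcal P_s^d$, where $\mathcal P_s^d$ is the space of polynomials of degree at most $s$.

Approximation of whole classes by $\mathcal R_n$ has been studied extensively. For instance, the Sobolev class $W_p^r$ is approximated in $L_p$ with order $n^{-r/(d-1)}$ (see [10, 13, 19] and the monograph [20]). Maiorov [14] measured the size of the manifold itself. He gave the order $ns$, up to a logarithm, for the pseudo-dimension of $\mathcal R_{n,s}$ when $n\le s^{d-1}$, together with a corresponding entropy estimate.

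We address two questions that such estimates leave open. Do about $ns$ point values determine an element of $\mathcal R_{n,s}$ stably? Which individual functions are approximated by $\mathcal R_n$ at a given rate? The difficulty in both is that the directions may cluster, so that the summands can be arbitrarily large compared with their sum.

**Definition 1** For $1\le q<\infty$, let $m_q(n,s)$ be the least $m$ for which there are nodes $x^1,\dots,x^m\in\Omega$ and weights $w_i>0$ such that
$$\tfrac12\|P\|_{L_q(\Omega)}^q\le\sum_{i=1}^m w_i|P(x^i)|^q\le\tfrac32\|P\|_{L_q(\Omega)}^q\qquad\text{for all }P\in\mathcal R_{n,s}.\tag{1}$$

**Theorem 1.1** *Let $n,s\in\mathbb N$ and $1\le q<\infty$. Put*
$$\Phi_q=\Phi_q(n,s)=\begin{cases}\min\{s^d,\ ns\},&1\le q\le2,\\ \min\{s^d,\ n^{q-1}s,\ (ns)^{q/2}\},&2\le q<\infty.\end{cases}$$
*Then, with positive constants $c,C$ depending only on $d$ and $q$,*
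$$c\,\Phi_q\le m_q(n,s)\le C\,\Phi_q\log^C(2s).$$

**Corollary 1.2** *Take nodes and weights satisfying (1) for $\mathcal R_{2n,s}$. For $f\in C(\Omega)$, let $P_f$ minimize $\sum w_i|f(x^i)-P(x^i)|^q$ over the closure of $\mathcal R_{n,s}$. Then*
$$\|f-P_f\|_{L_q(\Omega)}\le C\inf_{P\in\mathcal R_{n,s}}\|f-P\|_{C(\Omega)}.$$

Thus, by Jackson's theorem, one fixed set of $Cns\log^C(2s)$ nodes recovers every sum of $n$ ridge functions with $\sum_a\|g_a^{(r)}\|_\infty\le1$, with $L_2$ error $O(s^{-r})$. Nothing need be known about the directions.

In [14] the norm is discretized on a grid of $(4s)^d$ points. The recovery results in [3, 9, 16] concern one ridge function or at most $d$ of them, and the identification method of [1] uses derivatives. The universal discretization theorems in [6, 21] (see also the survey [4]) concern finite dictionaries in which coefficients are controlled by the norm of the sum. No such control holds in $\mathcal R_n$.

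**Definition 2** For a compact set $K$, put $E_n(f,K)=\inf_{g\in\mathcal R_n}\|f-g\|_{L_2(K)}$. For a compactly supported $F\in L_2(\mathbb R^d)$ and $0<\tau\le2$, put
$$I_\tau(F)=\int_{S^{d-1}}\Big(\int_0^\infty|\widehat F(t\theta)|^2\,t^{2(d-1)/\tau}\,dt\Big)^{\tau/2}d\theta .$$

The function $t\mapsto\widehat F(t\theta)$ is the Fourier transform of the Radon projection of $F$ in the direction $\theta$. Hence $I_\tau(F)<\infty$ means that the norm of this projection in the Sobolev space $H^{(d-1)/\tau}(\mathbb R)$ belongs to $L_\tau(S^{d-1})$.

**Theorem 1.3** *Let $U\subset\mathbb R^d$ be open, let $f\in H^\delta_{\rm loc}(U)$ for some $\delta>0$, and let $\alpha>0$. The following are equivalent:*

1. *$E_n(f,K)=O(n^{-\beta})$ for every compact $K\subset U$ and every $\beta<\alpha$;*
2. *$I_\tau(\varphi f)<\infty$ for every $\varphi\in C_c^\infty(U)$ and every $\tau$ with $\frac12<\frac1\tau<\frac12+\alpha$.*

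*If $f\in H^\delta(\mathbb R^d)$ has compact support in the interior of $\Omega$, then*
$$\sup\{\beta:\ E_n(f,\Omega)=O(n^{-\beta})\}=\sup\Big\{\frac1\tau-\frac12:\ 0<\tau\le2,\ I_\tau(f)<\infty\Big\}.\tag{2}$$

The theorem determines the exponent of approximation. It does not determine logarithmic factors or the effect of singularities on the boundary. By a partition of unity, it also shows that property 1 is local, although ridge functions are not.

Sharp results for individual functions were known for special families, notably radial functions [11, 17]. Sufficient conditions in terms of ridgelets or the Radon transform appear in [2, 15]. We know of no earlier converse that applies to general $f$ and to arbitrary profiles and directions.

Both theorems rest on Theorem 2.1 below. Eldan and Shamir [8] observed that a ridge sum multiplied by a band-limited weight has its spectrum in $n$ tubes. That argument needs control of the sum on all of $\mathbb R^d$, whereas we control it only on a cube. The idea that translation invariance and a dimension count force sparsity of the spectrum is familiar from adaptive filtering [18]. Here it is combined with invariance under dilations.

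Below, logarithms are to base 2, $e_\xi(x)=e^{i\xi\cdot x}$ and $\widehat F(\xi)=\int Fe_{-\xi}$. We write $B$ for the Euclidean unit ball, $Q=\frac12\Omega$ and $L=\log(2s)$. Functions may be complex-valued, and all results hold equally for real functions. Unless stated otherwise, $c$ and $C$ depend only on $d$ and $q$.

## 2 Localizing the spectrum of a ridge sum

For $j\ge1$ let $\Theta_j$ be a maximal $2^{-j}$-separated subset of $S^{d-1}$. The *tubes of level $j$* are the sets
$$T_{j,\theta}=\{tv:\ 2^{j-1}\le t\le2^{j+1},\ v\in S^{d-1},\ |v-\theta|\le2^{1-j}\},\qquad\theta\in\Theta_j .$$
The only tube of level 0 is $2B$. There are at most $C2^{j(d-1)}$ tubes of level $j$. Each has volume at most $C2^j$ and lies within distance 4 of a line through the origin.

Let $u_t$ be the indicator of $tB$ divided by its volume. For $k\in\mathbb N$ put
$$\chi_k=\mathbf 1_{\frac58\Omega}*u_\rho*\dots*u_\rho\quad(k\text{ factors }u_\rho),\qquad\rho=\frac1{8k}.$$
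Then $0\le\chi_k\le1$, $\chi_k=1$ on $Q$, and $\chi_k=0$ outside $\frac34\Omega$.

**Theorem 2.1** *Let $|A|\le n$ and $k\in\mathbb N$. There is a family $\mathcal S$ of tubes, with at most $C(d)\,nk^{d-1}$ members at each level, such that*
$$|\widehat{\chi_kg}(\xi)|\le2^{-k}\|g\|_{L_1(\Omega)}$$
*for every $g\in\mathcal R(A)$ and every $\xi$ lying in a tube that does not belong to $\mathcal S$.*

For the proof we introduce the correlation
$$\kappa(\xi)=\sup\Big\{\Big|\int g\,e_{-\xi}\,u_1\Big|:\ g\in\mathcal R(A),\ \sup_B|g|\le1\Big\}.$$
The space $\mathcal R(A)$ is invariant under translations and dilations. Therefore
$$\Big|\int g(x+y)e_{-\xi}(y)u_t(y)\,dy\Big|\le\kappa(t\xi)\sup_{x+tB}|g|,\qquad g\in\mathcal R(A).\tag{3}$$

**Lemma 2.2** *Let $R\ge1$. If $Z\subset RB$ is 1-separated and $\kappa\ge\frac14$ on $Z$, then $|Z|\le CnR$.*

*Proof* We work in $L_2(B)$ with normalized measure. Let $\Pi$ be the orthogonal projection onto $\mathcal P_l^d$, where $l=\lceil6R\rceil$.

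We first recall why $\Pi$ preserves ridge directions (cf. [12, 19]). The orthogonal projection $M_a$ onto the functions of $a\cdot x$ averages over the sections $a\cdot x=\mathrm{const}$. Choose coordinates $x=(x_1,x')$ with $x_1=a\cdot x$. Then $M_a$ sends $x_1^ix'^\gamma$ to a multiple of $x_1^i(1-x_1^2)^{|\gamma|/2}$, and this multiple is zero when $|\gamma|$ is odd. So $M_a$ preserves $\mathcal P_l^d$ and, being self-adjoint, commutes with $\Pi$. It follows that $\Pi\mathcal R(A)$ lies in the space $E=\sum_{a\in A}M_a\mathcal P_l^d$, and $\dim E\le n(l+1)$.

For $|\xi|\le R$, Taylor's formula gives $\|e_\xi-\Pi e_\xi\|\le R^{l+1}/(l+1)!\le\frac18$. Hence $\kappa(\xi)\le\|\Pi_Ee_\xi\|+\frac18$, where $\Pi_E$ is the projection onto $E$. Thus $\|\Pi_Ee_\xi\|\ge\frac18$ on $Z$.

Exponentials with 1-separated frequencies satisfy the Bessel inequality $\sum_{\xi\in Z}|\langle v,e_\xi\rangle|^2\le C\|v\|^2$. Summing it over an orthonormal basis of $E$ gives $|Z|/64\le Cn(l+1)$. □

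**Lemma 2.3** *There is $t_0=t_0(d)\in(0,1)$ such that $\kappa(\xi)\le\kappa(t\xi)+\frac14$ for all $\xi$ and all $0<t\le t_0$.*

*Proof* Choose $t_0$ so that $\|u_1-u_{1-t}*u_t\|_1\le\frac14$ for $t\le t_0$. Let $g\in\mathcal R(A)$ and $|g|\le1$ on $B$. Averaging (3) over $x\in(1-t)B$ gives $|\int g\,e_{-\xi}\,(u_{1-t}*u_t)|\le\kappa(t\xi)$. The claim follows. □

*Proof of Theorem 2.1* Let $\mathcal S$ consist of the tubes that contain a point $\xi$ with $\kappa(\rho\xi)\ge\frac12$.

To count them, fix a level $j$ and put $R=t_0\rho2^{j-1}$. If $R<2$, the whole level has at most $Ck^{d-1}$ tubes. Suppose that $R\ge2$. Choose one such point $\xi$ in each tube of $\mathcal S$ of level $j$, and let $V$ be a maximal $(2/R)$-separated subset of the directions $\xi/|\xi|$. Each $v\in V$ accounts for at most $C(2^j/R)^{d-1}\le Ck^{d-1}$ tubes.

By Lemma 2.3, $\kappa(tv)\ge\frac14$ for $v\in V$ and $0<t\le R$. The points $tv$ with $v\in V$ and integer $t\in[R/2,R]$ are 1-separated, because
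$$|tv-t'v'|^2=(t-t')^2+tt'|v-v'|^2 .$$
There are at least $|V|R/4$ of them, so Lemma 2.2 gives $|V|\le Cn$. This proves the bound on $\mathcal S$.

Now let $\xi$ lie in a tube outside $\mathcal S$, so that $\kappa(\rho\xi)<\frac12$. The operator
$$Dg(x)=\int g(x+y)e_{-\xi}(y)u_\rho(y)\,dy$$
maps $\mathcal R(A)$ into itself, and $|Dg(x)|\le\frac12\sup_{x+\rho B}|g|$ by (3). The function
$$G(x)=\int_{\frac58\Omega}g(x+y)e_{-\xi}(y)\,dy$$
also belongs to $\mathcal R(A)$, and $|G|\le\|g\|_{L_1(\Omega)}$ on $\frac18B$. Since $\widehat{\chi_kg}(\xi)=D^kG(0)$ and $k\rho=\frac18$, the theorem follows. □

The next standard observation describes what clustered directions can produce.

**Lemma 2.4** *Let $x=(x_1,x')$, let $k\ge0$ be an integer, and put $N=(k+1)^{d-1}$. Every function*
$$\sum_{\gamma\in\{0,\dots,k\}^{d-1}}x'^\gamma h_\gamma(x_1)$$
*with smooth $h_\gamma$ is a locally uniform limit of elements of $\mathcal R_N$. If it is a polynomial of degree at most $s$, it is a limit of elements of $\mathcal R_{N,s}$.*

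*Proof* Let $H_\gamma$ be an antiderivative of $h_\gamma$ of order $|\gamma|$, taken to be zero if $h_\gamma=0$. Then
$$x'^\gamma h_\gamma(x_1)=\partial_z^\gamma H_\gamma(x_1+z\cdot x')\big|_{z=0}.$$
Replace the derivatives by difference quotients on the grid $z\in\varepsilon\{0,\dots,k\}^{d-1}$, and let $\varepsilon\to0$. All terms use the same $N$ directions. In the polynomial case $\deg H_\gamma\le s$. □

We shall also need a partition of unity adapted to the tubes. Take smooth $b_j\ge0$ with $\sum_{j\ge0}b_j^2=1$ on $[0,\infty)$, where $b_0$ is supported in $[0,2]$ and, for $j\ge1$, $b_j(t)=b_1(2^{1-j}t)$ is supported in $[2^{j-1},2^{j+1}]$. Take a smooth $b$ with $\mathbf 1_{[-1,1]}\le b\le\mathbf 1_{[-2,2]}$ and put
$$\omega_{j,\theta}(v)=\frac{b(2^j|v-\theta|)}{\big(\sum_{\theta'\in\Theta_j}b^2(2^j|v-\theta'|)\big)^{1/2}},\qquad\psi_{T_{j,\theta}}(tv)=b_j(t)\,\omega_{j,\theta}(v).$$
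At level 0 put $\psi_{2B}(\xi)=b_0(|\xi|)$. Then $\psi_T$ is supported in $T$ and $\sum_T\psi_T^2=1$.

Let $\Psi_T$ be the Fourier multiplier with symbol $\psi_T$. If $\theta$ is taken as the first coordinate vector, the functions $\psi_{T_{j,\theta}}(2^j\eta_1,\eta')$ have uniformly bounded supports and derivatives. Hence the kernels of the operators $\Psi_T$ are uniformly bounded in $L_1$. Interpolating between the resulting $L_\infty$ bound and Plancherel's theorem, we obtain
$$\|\Psi_TF\|_\infty\le C\|F\|_\infty,\qquad\sum_T\|\Psi_TF\|_q^q\le C\|F\|_q^q\quad(2\le q<\infty).\tag{4}$$

## 3 The uniform entropy of the ridge function manifold

Let $H_\lambda(\mathcal F,K)$ be the logarithm of the least number of sets of diameter at most $\lambda$ in $C(K)$ that cover $\mathcal F$. Put
$$\mathcal F_q=\{P\in\mathcal R_{n,s}:\ \|P\|_{L_q(\Omega)}\le1\}.$$
In this section $s\ge s_0(d,q)$ is sufficiently large. We use the Nikolskii inequality on the cube,
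$$\|P\|_{C(\Omega)}^q\le Cs^{2d}\|P\|_{L_q(\Omega)}^q,\qquad P\in\mathcal P_s^d.\tag{5}$$

**Theorem 3.1** *For $1\le q<\infty$ and $\lambda\ge1/s$,*
$$H_\lambda(\mathcal F_q,Q)\le CL^C\Phi_q\,\lambda^{-q}.$$

Denote by $W(M,R)$ the set of functions $\int e_\xi\,d\nu(\xi)$, where $\nu$ is a complex measure on $RB$ of total variation at most $M$. The first lemma is Maurey's empirical method, used as in [21].

**Lemma 3.2** *Let $R\ge2$ and $M\ge\lambda$. Then $W(M,R)$ is covered by*
$$\exp\big(C(M/\lambda)^2\log^2(RM/\lambda)\big)$$
*balls of radius $\lambda$ in $C(\Omega)$. If $M\le\lambda$, one ball suffices.*

*Proof* The last statement is clear. A function $h\in W(M,R)$ is the expectation of a random function $M\zeta e_\xi$ with $|\zeta|\le1$ and $|\xi|\le R$. All these functions are $MR$-Lipschitz, so it is enough to compare them on a grid of $(CRM/\lambda)^d$ points. By Hoeffding's inequality, some average of $\lceil C(M/\lambda)^2\log(RM/\lambda)\rceil$ of them is within $\lambda/2$ of $h$ on $\Omega$. Rounding each $\zeta$ and $\xi$ to a grid of step $c\lambda/M$ changes this average by at most $\lambda/2$. Counting the rounded averages gives the bound. □

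**Lemma 3.3** *Let $q\ge2$ and $\lambda\ge s^{-2}$. There are numbers $R\le CsL$ and $M$, with $M^2\le CL^C\Phi_q\lambda^{2-q}$, such that each $P\in\mathcal F_q$ lies within $C\lambda$ of $W(M,R)$ in $C(Q)$.*

*Proof* Put $k=\lceil C_1L\rceil$ with $C_1$ large, and $F=\chi_kP$. Then $F=P$ on $Q$, and $\|F\|_q\le1$.

The derivative $\partial_iu_\rho$ is a measure of total variation at most $Ck$. Hence $\|\partial_i^l\chi_k\|_\infty\le(Ck)^l$ for $l\le k$. Bernstein's inequality, applied on intervals shrinking by $1/(4k)$ at each step, gives $|\partial_i^lP|\le(4sk)^l\|P\|_{C(\Omega)}$ on $\frac34\Omega$ for $l\le k$. By the Leibniz rule and (5),
$$|\widehat F(\xi)|\le Cs^{2d}(C_2sk/|\xi|)^k,$$
where $C_2$ depends only on $d$. Let $J$ be the least integer with $2^J\ge2C_2sk$, and put $R=2^{J+1}$. Then
$$\int_{|\xi|\ge2^J}|\widehat F|\le Cs^{2d}2^{Jd}2^{-k}.\tag{6}$$

Apply Theorem 2.1 to the directions of $P$, and let $\mathcal S'$ be the part of $\mathcal S$ of level at most $J$. It has at most $n'=CnL^d$ members. Put
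$$F_0=\sum_{T\in\mathcal S'}\Psi_T^2F.$$
By Theorem 2.1 and (6), $\|\widehat F-\widehat F_0\|_1\le Cs^{2d}2^{Jd}2^{-k}$. We fix $C_1$ so that this bound and the bound in (6) are at most $s^{-2}$. In particular $\|F-F_0\|_\infty\le\lambda$.

We now give one approximant $h$ for each term in the minimum defining $\Phi_q$. Each has its spectrum in $RB$.

(a) By the Cauchy–Schwarz inequality, $\|\widehat F_0\|_1^2\le N:=Cn'2^J$. If $N\le\lambda^2$, take $h=0$. Otherwise take $h=F_0$, for which
$$\|\widehat h\|_1^2\le N^{q/2}\lambda^{2-q}\le CL^C(ns)^{q/2}\lambda^{2-q}.$$

(b) Let $v_T$ equal $\Psi_TF$ where $|\Psi_TF|>\lambda/n'$, and zero elsewhere. Take $h=\sum_{T\in\mathcal S'}\Psi_Tv_T$. By (4), $\|F_0-h\|_\infty\le C\lambda$ and
$$\|\widehat h\|_1^2\le Cn'2^J\sum_T\|v_T\|_2^2\le Cn'2^J\Big(\frac\lambda{n'}\Big)^{2-q}\sum_T\|\Psi_TF\|_q^q\le CL^Cn^{q-1}s\,\lambda^{2-q}.$$

(c) Let $V$ be the multiplier with symbol $b(2^{-J}|\xi|)$. Let $v$ equal $F$ where $|F|>\lambda$, and zero elsewhere. Take $h=Vv$. The operator $V$ is bounded on $L_\infty$, so (6) gives $\|F-h\|_\infty\le C\lambda$. Moreover,
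$$\|\widehat h\|_1^2\le C2^{Jd}\|v\|_2^2\le CL^ds^d\lambda^{2-q}.$$

The best of the three choices proves the lemma. □

*Proof of Theorem 3.1* For $q\ge2$, apply Lemmas 3.2 and 3.3 with $c\lambda$ in place of $\lambda$. Since $\Phi_q\le s^d$, we have $RM/\lambda\le s^C$, so the logarithms in Lemma 3.2 are at most $CL$.

Let $q<2$. Put $p=\lceil CL\rceil$ and
$$\lambda_l=2^{p-l}\lambda,\qquad\Omega_l=\Big(1-\frac l{2p}\Big)\Omega,\qquad0\le l\le p.$$
By (5) we may choose the constant so that $\mathcal F_q$ has diameter at most $\lambda_0$ in $C(\Omega_0)$.

Consider a nonempty subset of $\mathcal F_q$ of diameter at most $\lambda_l$ in $C(\Omega_l)$. Subtract one of its members from all of them. The differences $P$ belong to $\mathcal R_{2n,s}$ and satisfy
$$\|P\|_{L_2(\Omega_l)}^2\le\|P\|_{C(\Omega_l)}^{2-q}\|P\|_{L_q(\Omega)}^q\le4\lambda_l^{2-q}.$$
Cover $\Omega_{l+1}$ by $CL^d$ cubes of side $1/(2p)$ whose doubles lie in $\Omega_l$. On each cube, rescale and apply the case $q=2$ with accuracy $\lambda_l/2$. After normalization this accuracy is at least $cL^{-d/2}\lambda_l^{q/2}$, which exceeds $1/s$ for $s\ge s_0$.

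Intersecting the resulting coverings, we split our subset into at most $\exp(CL^C\Phi_2\lambda_l^{-q})$ parts of diameter at most $\lambda_{l+1}$ in $C(\Omega_{l+1})$. It remains to sum the exponents over $l<p$ and to note that $\Omega_p=Q$, $\lambda_p=\lambda$ and $\Phi_2=\Phi_q$. □

## 4 Proof of the main theorems

The passage from uniform entropy to discretization is a known technique (see [5]). We give the version we need, noting that $Q$ has volume one.

**Proposition 4.1** *Let $0<\eta<1$ and $s\ge s_0(d,q,\eta)$. There are $m\le C_\eta L^C\Phi_q$ points $x^i\in Q$ such that*
$$\Big|\frac1m\sum_{i=1}^m|P(x^i)|^q-\int_Q|P|^q\Big|\le\eta\int_\Omega|P|^q,\qquad P\in\mathcal R_{n,s}.$$

*Proof* By homogeneity it suffices to bound the left side by $\eta$ on $\mathcal F_q$. Write Theorem 3.1 as $H_\lambda\le\Lambda\lambda^{-q}$, where $\Lambda=CL^C\Phi_q\ge1$. For $\lambda=(2\Lambda)^{1/q}$ a single set covers $\mathcal F_q$, and this set contains 0. Hence $|P|^q\le2\Lambda$ on $Q$ for all $P\in\mathcal F_q$.

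Fix a small $\gamma>0$, and assume $s\ge\gamma^{-2}$. Put $\lambda_l=\gamma(1+\gamma)^l$, and let $p\le C_\gamma L$ be the first index with $\lambda_p^q>2\Lambda$. For each $l<p$, partition $\mathcal F_q$ into at most $2^{\Lambda(\gamma\lambda_l)^{-q}}$ classes of diameter at most $\gamma\lambda_l$ in $C(Q)$.

To each class attach the set of points of $Q$ at which some member of the class exceeds $\lambda_{l+1}$ in modulus. Denote by $U_l(P)$ the set attached to the class of $P$. Then, within $Q$,
$$\{|P|>\lambda_{l+1}\}\subset U_l(P)\subset\{|P|>\lambda_l\}.$$
Consequently the function $\sigma=\sum_{l<p}(\lambda_{l+1}^q-\lambda_l^q)\mathbf 1_{U_l(P)}$ satisfies
$$\sigma\le2^q|P|^q,\qquad\big|\sigma-|P|^q\big|\le C\gamma(1+\sigma).\tag{7}$$

Let $\mu$ be Lebesgue measure on $Q$, and let $\mu_m$ be the empirical measure of $m$ independent uniform points. For a fixed set $U$, Bernstein's probability inequality shows that
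$$|\mu_m(U)-\mu(U)|\le\gamma\mu(U)+\gamma\lambda_l^{-q}/p\tag{8}$$
fails with probability at most $2\exp(-\gamma^2m\lambda_l^{-q}/(3p))$. Take $m=\lceil C_\gamma\Lambda p^2\rceil$. Since $\Lambda\lambda_l^{-q}\ge\frac12$ for $l<p$, the sum of these probabilities over all levels and classes is at most $2pe^{-2p}<1$.

Fix points for which all the inequalities (8) hold. They give
$$\Big|\int\sigma\,d\mu_m-\int\sigma\,d\mu\Big|\le\gamma\int\sigma\,d\mu+C\gamma\le C\gamma.$$
By (7) the same estimate holds for $|P|^q$, with another constant. Choose $\gamma$ so that $C\gamma\le\eta$. □

*Proof of Theorem 1.1* We begin with the upper bound. We may assume $s\ge s_0$, because $m_q(n,s)$ is nondecreasing in $s$ and $\Phi_q(n,s_0)\le s_0^d$.

Consider the intervals $\pm[1-2^{-l},1-2^{-l-1}]$ with $0\le l<l_0$. Their concentric doubles lie in $[-1,1]$ and overlap at most four times. Products of these intervals partition the cube $(1-2^{-l_0})\Omega$ into $(2l_0)^d$ boxes, whose doubles overlap at most $4^d$ times. By (5) we can choose $l_0\le CL$ so that the rest of $\Omega$ carries at most one quarter of $\int_\Omega|P|^q$, for every $P\in\mathcal P_s^d$.

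The set $\mathcal R_{n,s}$ is invariant under affine changes of variable. We may therefore transfer Proposition 4.1, with $\eta=4^{-d-1}$, to each box and its double. Adding the resulting inequalities gives (1) with at most $CL^C\Phi_q$ nodes.

For the lower bound, we construct for every $y\in\Omega$ a polynomial $P$ in the closure of $\mathcal R_{n,s}$ such that
$$P(y)=1,\qquad\|P\|_{L_q(\Omega)}^q\le C/\Phi_q.\tag{9}$$
This suffices. Indeed, (1) extends to the closure, so (9) with $y=x^i$ gives $w_i\le C/\Phi_q$. On the other hand, (1) with $P=1$ gives $\sum w_i\ge2^{d-1}$.

Let $q\le2$. For each integer $\nu\ge0$ there is a polynomial $J_\nu$ of degree at most $\nu$ with
$$J_\nu(0)=1,\qquad0\le J_\nu\le1\ \text{ on }[-2,2],\qquad\int_{-2}^2J_\nu\le\frac C{\nu+1}.$$
One can take $(2T_l(t/2)/(lt))^2$, where $T_l$ is the Chebyshev polynomial and $l$ is the largest odd integer with $2l-2\le\nu$. Put $\nu_1=\lfloor s/d\rfloor$ and $\nu=\min\{\nu_1,\lfloor n^{1/(d-1)}\rfloor-1\}$. The polynomial
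$$P(x)=J_{\nu_1}(x_1-y_1)\prod_{i=2}^dJ_\nu(x_i-y_i)$$
satisfies (9), and it lies in the closure of $\mathcal R_{n,s}$ by Lemma 2.4.

Let $q>2$. Fix a real even Schwartz function $h$ with $h(0)=1$ and with spectrum in $\{\frac12\le|\omega|\le1\}$. Let $a_1,\dots,a_n$ be independent uniform unit vectors, and put
$$G(z)=\frac1n\sum_{i=1}^nh(c_0s\,a_i\cdot z),\qquad c_0=\frac1{4e\sqrt d}.$$
The spherical mean of $h(a\cdot z)$ is a Schwartz function of $z$, since its Fourier transform is a multiple of $\widehat h(|\xi|)|\xi|^{1-d}$. Hence $\int|\mathbb EG|^q\le Cs^{-d}$.

The second and the $q$-th absolute moments of $h(c_0s\,a_i\cdot z)$ are at most $Cp(z)$, where $p(z)=(1+s|z|)^{-1}$. Rosenthal's inequality therefore gives
$$\mathbb E\int_{2\Omega}|G|^q\le Cs^{-d}+Cn^{1-q}s^{-1}+Cn^{-q/2}\int_{2\Omega}p^{q/2}.$$
The last term is at most $C(ns)^{-q/2}$ if $q<2d$, and at most $Cs^{-d}$ if $q>2d$. If $q=2d$, it is at most $C(ns)^{-d}L$. This is bounded by $Cs^{-d}$ when $n\ge L$, and by $Cn^{1-q}s^{-1}$ when $n<L$.

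So $\int_{2\Omega}|G|^q\le C/\Phi_q$ for some choice of the directions. The Taylor polynomial of $G$ of degree $s$ belongs to $\mathcal R_{n,s}$ and differs from $G$ by at most $C2^{-s}$ on $2\Omega$. Its translate by $y$ satisfies (9). □

*Proof of Corollary 1.2* Write $\|\cdot\|_w$ for the weighted discrete $\ell_q$ norm. By (1) it is coercive on the closure of $\mathcal R_{n,s}$, so $P_f$ exists. For $P\in\mathcal R_{n,s}$, the difference $P-P_f$ lies in the closure of $\mathcal R_{2n,s}$. Thus
$$\|P-P_f\|_{L_q(\Omega)}\le2\|P-P_f\|_w\le4\|f-P\|_w\le C\|f-P\|_{C(\Omega)},$$
where we used $\sum w_i\le\frac32\,2^d$. The triangle inequality finishes the proof. □

In the remainder, constants may also depend on the functions, sets and exponents under consideration, but not on $n$ or on the level $j$. Put $\epsilon_T(F)=\|\psi_T\widehat F\|_2$.

**Proposition 4.2** *Let $F\in H^\delta(\mathbb R^d)$ have compact support, where $\delta>0$, and let $0<\tau<\tau'\le2$. Then*
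$$\sum_T\epsilon_T(F)^\tau<\infty\ \Longrightarrow\ I_\tau(F)<\infty\ \Longrightarrow\ \sum_T\epsilon_T(F)^{\tau'}<\infty .$$

*Proof* For $j\ge1$ put
$$G_j(v)=\int_0^\infty b_j^2(t)|\widehat F(tv)|^2dt,\qquad Y_j=2^{j(d-1)}\int_{S^{d-1}}G_j^{\tau/2}.$$
Since $\widehat F$ is bounded and $\tau/2\le1$,
$$c\sup_jY_j\le I_\tau(F)\le C+C\sum_jY_j .$$
For $T=T_{j,\theta}$, the number $\epsilon_T^2$ is comparable to $2^{j(d-1)}\int\omega_{j,\theta}^2G_j$. Hölder's inequality on the support of each $\omega_{j,\theta}$ gives $Y_j\le C\sum_{\theta}\epsilon_{T_{j,\theta}}^\tau$. This proves the first implication.

For the second we use the Marcinkiewicz–Zygmund inequality on the sphere [7, Chapter 5]. It states that, for every $r>0$ and every polynomial $\pi$ of degree at most $C2^j$,
$$\sum_{\theta\in\Theta_j}\ \max_{v\in S^{d-1},\ |v-\theta|\le2^{1-j}}|\pi(v)|^r\le C_r2^{j(d-1)}\int_{S^{d-1}}|\pi|^r .$$
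The function $|\widehat F|^2$ is the Fourier transform of an integrable function with compact support. By Taylor's formula, $G_j$ is therefore within $C\exp(-2^j)$ of such a polynomial on the sphere. Taking $r=\tau/2$, we get
$$\sum_\theta\epsilon_{T_{j,\theta}}^\tau\le CY_j+C.$$
If $I_\tau(F)<\infty$, this is bounded in $j$. Also $\sum_\theta\epsilon_{T_{j,\theta}}^2\le C2^{-2j\delta}$. By Hölder's inequality, $\sum_\theta\epsilon_{T_{j,\theta}}^{\tau'}$ decreases geometrically in $j$. □

*Proof of Theorem 1.3* The range of $\tau$ in statement 2 is open. By Proposition 4.2, for each fixed $\varphi$ we may therefore replace $I_\tau(\varphi f)<\infty$ in that statement by $\sum_T\epsilon_T(\varphi f)^\tau<\infty$.

We show that 2 implies 1. Given $K$, choose $\varphi$ equal to 1 on $K$, and put $F=\varphi f$. Let $\mathcal M$ consist of $n$ tubes with the largest values of $\epsilon_T(F)$. By Plancherel's theorem and Stechkin's inequality,
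$$\Big\|F-\sum_{T\in\mathcal M}\Psi_T^2F\Big\|_2^2\le C\sum_{T\notin\mathcal M}\epsilon_T^2\le Cn^{1-2/\tau}.$$

Fix $T\in\mathcal M$, and choose coordinates in which $|\xi'|\le4$ on $T$. In the Fourier integral for $\Psi_T^2F$, replace $e^{i\xi'\cdot x'}$ by its Taylor polynomial of degree $k$. The result has the form considered in Lemma 2.4. The Taylor remainder is at most $C2^{-k}$ for $x\in K$. The Cauchy–Schwarz inequality in $\xi'$ and Plancherel's theorem in $x_1$ then bound the error in $L_2(K)$ by $C2^{-k}\|F\|_2$.

Take $k=\lceil(1+1/\tau)\log n\rceil$ and sum over $\mathcal M$. We obtain
$$E_{n(k+1)^{d-1}}(f,K)\le Cn^{1/2-1/\tau},\tag{10}$$
which gives statement 1.

We show that 1 implies 2. The summability condition is preserved under finite sums. By a partition of unity we may thus assume that $\varphi$ is supported in a cube whose double lies in $U$. Statement 1 and the finiteness of $I_\tau$ are invariant under translations and dilations. So we may assume that $\operatorname{supp}\varphi\subset Q$ and $\Omega\subset U$.

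Fix $0<\beta<\alpha$ and $\varepsilon>0$. For $n\ge2$ choose $g\in\mathcal R_n$ with $\|f-g\|_{L_2(\Omega)}\le Cn^{-\beta}$. Then $\|g\|_{L_1(\Omega)}\le C$. Apply Theorem 2.1 with $k=\lceil n^\varepsilon\rceil$, and let $\mathcal S^+$ consist of the tubes within distance $k$ of a tube of $\mathcal S$.

Each level contains at most $Cnk^{2d-2}$ tubes of $\mathcal S^+$. This is clear for levels with $2^j\le8k$. If $2^j>8k$, only tubes of $\mathcal S$ of levels $j-2,\dots,j+2$ matter, and each is within distance $k$ of at most $Ck^{d-1}$ tubes of level $j$.

Since $\varphi g=\varphi\chi_kg$, we have
$$\widehat{\varphi g}=(2\pi)^{-d}\,\widehat\varphi*\widehat{\chi_kg}.$$
Let $\xi$ lie in a tube outside $\mathcal S^+$. Then $|\widehat{\chi_kg}|\le C2^{-k}$ within distance $k$ of $\xi$, and $|\widehat{\chi_kg}|\le C$ everywhere. The function $\widehat\varphi$ decreases faster than any power, so
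$$|\widehat{\varphi g}(\xi)|\le C_Mn^{-M}\qquad\text{for every }M.$$

Put $J=\lceil(\beta/\delta)\log n\rceil$. Because $\varphi f\in H^\delta$, the tubes of level above $J$ contribute at most $C2^{-2J\delta}\le Cn^{-2\beta}$ to $\sum_T\epsilon_T(\varphi f)^2$. For large $M$, the tubes of level at most $J$ outside $\mathcal S^+$ contribute at most
$$C\|\varphi(f-g)\|_2^2+C_M2^{Jd}n^{-2M}\le Cn^{-2\beta}.$$
The remaining tubes number at most $C(J+1)nk^{2d-2}\le Cn^{1+2d\varepsilon}$.

This holds for every $n\ge2$. Hence the $m$-th largest of the numbers $\epsilon_T(\varphi f)$ is at most
$$Cm^{-\frac12-\frac\beta{1+2d\varepsilon}}.$$
Letting $\beta\to\alpha$ and $\varepsilon\to0$, we obtain $\sum_T\epsilon_T(\varphi f)^\tau<\infty$ whenever $\frac1\tau<\frac12+\alpha$. This is statement 2.

Finally, let $f\in H^\delta(\mathbb R^d)$ have compact support in the interior of $\Omega$. Both sides of (2) are nonnegative. Proposition 4.2 and the proof of (10), with $F=f$ and $K=\Omega$, show that the left side is at least the right side. For the reverse inequality, apply the implication just proved with $U$ the interior of $\Omega$ and with $\varphi=1$ on the support of $f$. □
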